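# Kantorovich's Theorem in a Cusp Metric and Smale's 17th Problem for Unmixed Sparse Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kantorovich's theorem holds in complete Riemannian manifolds without hypotheses on curvature or injectivity radius, so the metric may be chosen to suit the equations. We use this freedom to solve random sparse polynomial systems. Consider $n$ equations in $n$ complex unknowns, with a common $n$-dimensional Newton polytope and $N$ terms in all. We give a randomized algorithm which finds an approximate zero in an expected number $N^{O(1)}$ of real operations, elementary functions included, whatever the degrees. The coefficients may be independent standard Gaussian, or follow any of a wide class of laws in which only the vertex coefficients need be random. For $r$ distinct supports whose polytopes are comparable within a factor $\kappa$, the cost is $(N\kappa)^{O(r)}$. For arbitrary supports of positive mixed volume, we bound the mean number of Newton steps per homotopy path by $O(nN^4)$ times a ratio of mixed volumes.

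## 1. INTRODUCTION

Kantorovich's theorem tells us when Newton's method converges from a given point. To solve an equation one must also reach such a point and know the cost of reaching it. Ferreira and Svaiter [9] proved the theorem for vector fields on a complete Riemannian manifold; see [7, 13] for analytic versions and for sections of vector bundles. Neither curvature nor injectivity radius appears in [9]. This suggests looking for a metric in which the whole way to a zero is cheap, even if the manifold collapses at infinity.

We first describe the method. Let $X$ be a section of a vector bundle over $M$, and let $\mathscr DX$ be its covariant derivative. Let $R_p:T_pM\to M$ be the exponential map, or a substitute as in Definition 2.2.

**ALGORITHM 1.1 (Newton's Method).** From $p_0\in M$, iterate
$$p_{k+1}=\mathcal N_X(p_k):=R_{p_k}\big(-\mathscr DX(p_k)^{-1}X(p_k)\big).$$

To reach a zero of a section $f$, we deform a section $g$ with a known zero. Write $\sigma(X,p)$ for the least singular value of $\mathscr DX(p)$, and $\|X\|$ for the norm of the coefficients of $X$.

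**ALGORITHM 1.2 (Continuation).** Let $p_0$ be a nonsingular zero of $g$. Put $X_t=(1-t)g+tf$, $L=\|f\|+\|g\|$ and $t_0=0$. While $t_k<1$, set $\sigma_k=\sigma(X_{t_k},p_k)$, compute some $\tau_k\in[\sigma_k/2,\sigma_k]$, and put
$$t_{k+1}=\min\Big\{1,\;t_k+\frac{\tau_k^2}{48L^2}\Big\},\qquad p_{k+1}=\mathcal N_{X_{t_{k+1}}}(p_k).$$

Smale's 17th problem [19] asks for an approximate zero of a random complex polynomial system in average polynomial time. Following Shub and Smale [18], it was solved by Beltrán and Pardo [2], Bürgisser and Cucker [4], and Lairez [11, 12]. These results concern dense systems with the unitarily invariant Gaussian law, and the input size counts every monomial up to the given degree. Unitary invariance is also required in the structured setting of [5].

A sparse system has only prescribed monomials, and their number $N$ may be tiny compared with the degree. Malajovich [14] asked whether a zero can be found in average time polynomial in $N$. Malajovich and Rojas [16] had estimated condition numbers in the toric Kähler metric, and [14] analyzes continuation in that metric, with a distortion factor that is unbounded at toric infinity. The closest result to ours is [15]. It bounds the expected cost of following all paths in terms of a mixed area and further invariants of the supports, among them the facet gap, which $N$ does not control. Real binomial systems are treated in [17].

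We answer the question affirmatively for *unmixed* systems, those whose equations share an $n$-dimensional Newton polytope. The algorithm is randomized and works over the reals with elementary functions. To our knowledge, no bound polynomial in $N$ was known for this class. We also treat a fixed number of distinct supports with comparable polytopes. For arbitrary supports of positive mixed volume we bound the cost of continuation with no facet gap, but we do not obtain a polynomial algorithm.

The proof shows that, in any complete Hermitian metric in which Kantorovich's Lipschitz condition holds uniformly, the cost is controlled by the areas of certain curves. The toric Kähler metric is incomplete on the torus, and in the flat metric the areas are infinite. We construct a metric with cusps which meets both requirements, with constants independent of the exponents.

Section 2 contains the deterministic estimates. The main theorem is stated and proved in Section 3, and Section 4 discusses its limits.

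## 2. BASIC DEFINITIONS AND AUXILIARY RESULTS

Let $M$ be a connected complex manifold of dimension $n$ with a Hermitian metric, Levi-Civita connection $\nabla$ and distance $d$. Let $E=E_1\oplus\dots\oplus E_n$ be a sum of Hermitian holomorphic line bundles with their Chern connections. For each $j$, fix finitely many holomorphic sections $s_{ja}$ of $E_j$, indexed by $a\in A_j$, with
$$\sum_{a\in A_j}|s_{ja}(p)|^2=1\qquad(p\in M).$$
Put $N=\sum_j\#A_j$. We identify $X=(X_{ja})\in\mathbb C^N$ with the section whose components are $X_j=\sum_aX_{ja}s_{ja}$. Then $|X(p)|$ is the distance in $\mathbb C^N$ from $X$ to the sections vanishing at $p$. In particular $|X(p)|\le\|X\|$. The map $\mathscr DX(p):T_pM\to E_p$ is complex linear.

**DEFINITION 2.1.** The metric is *adapted* if it is complete and, for all $X$ and $p$,
$$\|\mathscr DX(p)\|_{\rm op}\le\|X\|,\qquad\|\nabla\mathscr DX(p)\|_{\rm op}\le\|X\|.$$

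The second inequality is the Lipschitz condition of [9, Definition 2.2]. In an adapted metric, parallel transport along a minimizing geodesic gives
$$|\sigma(X,p)-\sigma(Y,p')|\le\|X\|\,d(p,p')+\|X-Y\|.\tag{2.1}$$
Suppose that $X(p')=0$, and let $w\in T_pM$ be the initial velocity of a minimizing geodesic that reaches $p'$ at time one. Taylor's formula in a parallel frame gives
$$|X(p)+\mathscr DX(p)w|\le\tfrac12\|X\|\,d(p,p')^2.\tag{2.2}$$
Hence two distinct zeros satisfy
$$d(p,p')\ge2\sigma(X,p)/\|X\|.\tag{2.3}$$

**DEFINITION 2.2.** A smooth map $R:TM\to M$ is an *update* if every curve $c(t)=R_p(tv)$ satisfies $c(0)=p$, $c'(0)=v$ and $|\nabla_{c'}c'|\le|c'|^2$.

The exponential map is an update. For the rest of this section, fix an adapted metric and an update.

We call $p$ an *approximate zero* of $X$ if Algorithm 1.1, started at $p$, converges to a nonsingular zero $p_*$ and, for all $k$,
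$$d(p_k,p_*)\le2^{1-2^k}d(p,p_*),\qquad|X(p_k)|\le2^{1-2^k}|X(p)|.$$
The second inequality bounds the backward error and does not involve the metric of $M$.

The next lemma is a version of the theorem of [9] for sections and updates. Its constants are not sharp.

**LEMMA 2.3.** *Let $L\ge\|X\|$, $\sigma=\sigma(X,p)>0$, and*
$$h(X,p):=L|X(p)|/\sigma^2\le1/12.$$
*Then $p$ is an approximate zero, $d(p,p_*)\le2|X(p)|/\sigma$, and $h(X,\mathcal N_X(p))\le1/48$.*

*Proof.* Write $h=h(X,p)$, $v=-\mathscr DX(p)^{-1}X(p)$ and $c(t)=R_p(tv)$. Since $\sigma\le L$, we have $|v|\le h\sigma/L\le h$. The derivative of $|c'|$ is at most $|c'|^2$, so $|c'|\le\frac43|v|$ on $[0,1]$. The second covariant derivative of $X\circ c$ has norm at most $2L|c'|^2$. Taylor's formula and (2.1) therefore give, at $p_1=c(1)$,
$$|X(p_1)|\le2L|v|^2\le2h|X(p)|,\qquad\sigma(X,p_1)\ge\tfrac89\sigma.$$

Let $h_k$ and $v_k$ be the corresponding quantities at $p_k$. By induction,
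$$h_{k+1}\le3h_k^2,\qquad|v_{k+1}|\le3h_k|v_k|,\qquad|X(p_{k+1})|\le3h_k|X(p_k)|.$$
Thus $h_1\le1/48$ and $\prod_{i<k}3h_i\le4^{1-2^k}$. By completeness, $p_k$ converges to a zero $p_*$, and $d(p_k,p_*)\le\frac{16}9|v_k|$. In particular $d(p,p_*)\le2|X(p)|/\sigma=2h\sigma/L$, so $p_*$ is nonsingular by (2.1).

Finally, (2.2) gives $|v_0|\le(1+h)d(p,p_*)$. For $k\ge1$ it follows that
$$d(p_k,p_*)\le2\cdot4^{1-2^k}d(p,p_*)\le2^{1-2^k}d(p,p_*).\qquad∎$$

We now obtain the analogue of the "$\mu^2$ estimate" of the dense theory [4, 18].

**LEMMA 2.4.** *Algorithm 1.2 is well defined. If it stops, its last point is an approximate zero of $f$. If $\zeta_t$, $0\le t<1$, is a continuous path of nonsingular zeros of $X_t$ with $\zeta_0=p_0$, then the number $S$ of steps satisfies*
$$S\le1+300L^2\int_0^1\sigma(X_t,\zeta_t)^{-2}\,dt.$$

*Proof.* We show by induction that $h(X_{t_k},p_k)\le1/48$, which is clear for $k=0$. For $t\in[t_k,t_{k+1}]$ we have $\|X_t-X_{t_k}\|\le\sigma_k^2/(48L)\le\sigma_k/48$. Hence
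$$|X_t(p_k)|\le\frac{\sigma_k^2}{24L},\qquad\sigma(X_t,p_k)\ge\frac{47}{48}\sigma_k,\qquad h(X_t,p_k)\le\frac1{12}.$$
Lemma 2.3 completes the induction and proves the first two assertions.

The same lemma shows that the Newton limit for $X_t$ from $p_k$ lies within $\sigma_k/(10L)$ of $p_k$. Let $B$ be the closed ball of radius $\sigma_k/(5L)$ about $p_k$. By (2.1),
$$\tfrac34\sigma_k\le\sigma(X_t,\cdot)\le\tfrac54\sigma_k\quad\text{on }B.$$
By (2.3), the Newton limit is then the only zero of $X_t$ in $B$.

If $\zeta_t$ equals this limit at $t=t_k$, it cannot reach the boundary of $B$, and so it equals the limit throughout the interval. For $X_{t_{k+1}}$, the Newton limits from $p_k$ and from $p_{k+1}$ coincide. The identification therefore holds for every $k$.

Consequently, each step with $t_{k+1}<1$ contributes at least $\frac{16}{25}\cdot\frac1{192}=\frac1{300}$ to $L^2\int\sigma(X_t,\zeta_t)^{-2}dt$. ∎

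It remains to specify the random inputs. Fix sets $A_j^*\subseteq A_j$ of *leading* indices such that
$$\max_{a\in A_j^*}|s_{ja}(p)|^2\ge1/N\qquad(p\in M).\tag{2.4}$$

**DEFINITION 2.5.** Let $\rho\ge1$. A random $f\in\mathbb C^N$ is *$\rho$-regular* if its coefficients are independent, $\mathbb E|f_{ja}|^2\le1$ for all $j,a$, and each leading coefficient has a density on $\mathbb C$ bounded by $\rho/(1+|c|^2)$.

The other coefficients may be constants. The standard Gaussian law, with density $e^{-|c|^2}/\pi$ for each coefficient, is $1$-regular. So is the uniform law on the unit polydisc.

## 3. SPARSE SYSTEMS IN AVERAGE POLYNOMIAL TIME

Let $A_1,\dots,A_n\subset\mathbb Z^n$ be finite sets with convex hulls $P_1,\dots,P_n$. We use logarithmic coordinates $z=x+iy$ on the torus $M=\mathbb C^n/2\pi i\mathbb Z^n\cong(\mathbb C^*)^n$, and consider the system
$$f_j(z)=\sum_{a\in A_j}f_{ja}e^{a\cdot z}=0,\qquad j=1,\dots,n.\tag{3.1}$$
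The mixed volume $V$ is the coefficient of $t_1\cdots t_n$ in $\operatorname{vol}(\sum t_jP_j)$. We assume $V>0$ throughout. Let $V_{ij}$ be the mixed volume obtained on replacing $P_j$ by $P_i$. We recall the classical root count.

**THEOREM 3.1 (Bernstein [3]).** *A system (3.1) has at most $V$ isolated zeros in $M$, counted with multiplicity. Outside a proper algebraic cone in $\mathbb C^N$, it has exactly $V$ zeros, all nonsingular.*

Define
$$\varphi_j=\log\sum_{a\in A_j}e^{2a\cdot x},\qquad q_{ja}=e^{2a\cdot x-\varphi_j},\qquad m_j=\sum_aq_{ja}\,a,\qquad u_{ja}=1-\log q_{ja}.$$
Let $E_j$ be the trivial bundle with squared norm $e^{-\varphi_j}|\cdot|^2$, and let $s_{ja}=e^{a\cdot z}$. Then
$$|s_{ja}|^2=q_{ja},\qquad\mathscr Ds_{ja}\,v=\big((a-m_j)\cdot v\big)s_{ja}.\tag{3.2}$$
The leading indices are the vertices of $P_j$. They satisfy (2.4), because $a\cdot x$ is maximized at a vertex.

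We give $M$ the *cusp metric*
$$|v|_z^2=225N\sum_{j,a}\frac{|(a-m_j)\cdot v|^2}{u_{ja}^2},\tag{3.3}$$
and take $R_z(v)=z+v$. Algorithm 1.1 is then the toric Newton method of [14].

An *operation* is an arithmetic operation or comparison of real numbers, an evaluation of $\sqrt{\ }$, $\exp$, $\log$, $\sin$ or $\cos$, or a uniform draw from $[0,1]$. All constants implied by $O(\cdot)$ are absolute.

**THEOREM 3.2.** *Let $V>0$, and let $f$ be a $\rho$-regular system of the form (3.1).*

*(i) Let $g$ be standard Gaussian and independent of $f$, and let $p_0$ be uniform among the zeros of $g$. The expected number of steps of Algorithm 1.2 is at most*
$$6\cdot10^6\,\rho\,nN^4\,\max_{i,j}V_{ij}/V.$$

*(ii) Suppose that there are $r$ distinct sets among $A_1,\dots,A_n$, and that each $P_i$ lies in a translate of $\kappa P_j$ for every $j$, where $\kappa\ge1$. A single randomized algorithm, given the supports, $\kappa$ and $f$, almost surely returns an approximate zero of $f$. Its expected number of operations is at most $\rho(N\kappa)^{O(r)}$.*

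*(iii) If $P_1=\dots=P_n$, an approximate zero is found in an expected number $\rho N^{O(1)}$ of operations, independently of the exponents.*

Part (iii) follows from (ii) with $r=\kappa=1$. Indeed, replace every support by $\bigcup_jA_j$ and set the new coefficients to zero. The vertices do not change, and there are at most $N^2$ coefficients.

Part (iii) includes a smoothed analysis. Take any unmixed system with coefficients of modulus at most $1/2$. Perturb only its vertex coefficients, independently and uniformly in discs of radius $\delta\le1/2$. The expected cost is then $\delta^{-2}N^{O(1)}$. In (ii), one may take $\kappa$ to be the largest degree if the equations are polynomials whose supports contain the constant and all linear monomials.

We prove (i) and (ii) in three stages. The first bounds the number of steps by areas of curves, on any manifold. The second estimates those areas in the cusp metric. The third constructs the starting pair.

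### 3.1. *Counting the Steps*

We return to the setting of Section 2. Let $C_j(X)$ be the set of points where the components $X_i$, $i\ne j$, vanish and have linearly independent derivatives. It is a smooth complex curve, possibly empty. Put
$$\mathcal A_j=\sup_X\operatorname{area}C_j(X).$$

**PROPOSITION 3.3.** *Let the metric be adapted and let $R$ be an update. Suppose that every $X$ outside a proper algebraic cone $\Sigma\subset\mathbb C^N$ has exactly $V\ge1$ zeros, all nonsingular. For $f,g,p_0$ distributed as in Theorem 3.2(i),*
$$\mathbb ES\le1+7200\,\rho N^2\,(\mathcal A_1+\dots+\mathcal A_n)/V.$$

*Proof.* For $g\notin\Sigma$, the set of $s\in\mathbb C$ with $g+sf\in\Sigma$ is finite and omits $0$. Multiplying $g$ by a phase rotates this set and preserves the law of $g$. So, almost surely, $X_t\notin\Sigma$ for all $t\in[0,1)$.

By the implicit function theorem, the zeros form a $V$-sheeted covering of $\mathbb C^N\setminus\Sigma$. Continuation is therefore a bijection from the zeros of $g$ to those of $X_t$.

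Put $W=1+\|f\|^2+\|g\|^2$, so that $L^2\le2W$. Let $e_j$ be a unit vector in the fibre of $E_j$. Since $\sigma^{-2}\le\sum_j|\mathscr DX^{-1}e_j|^2$, Lemma 2.4 gives
$$\mathbb ES\le1+\frac{600}V\sum_j\int_0^1\mathbb E\Big[W\sum_{X_t(p)=0}|\mathscr DX_t(p)^{-1}e_j|^2\Big]dt.\tag{3.4}$$

Fix $t$ and $j$, and write $C=C_j(X_t)$. Partition $M$ into Borel sets $M_a$, $a\in A_j^*$, with $|s_{ja}|^2\ge1/N$ on $M_a$. Fix $a$. Let $c=g_{ja}$ if $t\le1/2$, and $c=f_{ja}$ otherwise. Condition on all the remaining coefficients, which fixes $C$.

Where $s_{ja}\ne0$, the $j$th component of $X_t$ is
$$\beta\,(c-\psi)\,s_{ja},\qquad\beta=\max\{t,1-t\},$$
with $\psi$ a holomorphic function that does not depend on $c$. At a nonsingular zero $p\in M_a$, let $v$ be a unit tangent vector to $C$. Then $\psi(p)=c$ and
$$|\mathscr DX_t(p)^{-1}e_j|^2=\frac1{\beta^2|s_{ja}(p)|^2|d\psi(v)|^2}\le\frac{4N}{|d\psi(v)|^2}.$$
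The real Jacobian of $\psi|_C$ is $|d\psi(v)|^2$. By the area formula, the sum of these terms over the zeros in $M_a$ has Lebesgue integral in $c$ at most $4N\operatorname{area}(C\cap M_a)$.

The quantity $W'=W-|c|^2\ge1$ does not depend on $c$, and $W'\le W\le(1+|c|^2)W'$. By the density bound on $c$, the contribution of $M_a$ to the expectation in (3.4) is at most
$$4N\rho\,\mathbb E[W'\operatorname{area}(C\cap M_a)]\le4N\rho\,\mathbb E[W\operatorname{area}(C\cap M_a)].$$
Sum over $a$ and use $\mathbb EW\le3N$. The expectation in (3.4) is at most $12\rho N^2\mathcal A_j$, which proves the claim. ∎

### 3.2. *The Cusp Metric*

Write
$$\ell_{ja}(v)=\frac{(a-m_j)\cdot v}{u_{ja}},\qquad|v|_0^2=\sum_{j,a}|\ell_{ja}(v)|^2,\qquad\omega_j(v)=\sum_aq_{ja}|(a-m_j)\cdot v|^2.$$
Thus $|v|=15\sqrt N\,|v|_0$, and $\omega_j$ is the complex Hessian of $\varphi_j$. If $q=e^{1-u}$ with $u\ge1$, then $qu^2\le3/2$ and $\sqrt q\,u^2\le4$. In particular,
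$$\omega_j(v)\le\tfrac32|v|_0^2.\tag{3.5}$$

**LEMMA 3.4.** *The cusp metric is adapted, and $R_z(v)=z+v$ is an update.*

*Proof.* Since $V>0$, the differences $a-b$ with $a,b$ in a common support span $\mathbb R^n$. So (3.3) is positive definite.

Let $\partial_w$ denote the real directional derivative along $w\in\mathbb C^n$. Then
$$\partial_wu_{ja}=-2(a-m_j)\cdot\operatorname{Re}w,$$
$$(\partial_wm_j)\cdot v=2\sum_aq_{ja}\big((a-m_j)\cdot\operatorname{Re}w\big)\big((a-m_j)\cdot v\big).$$
By the Cauchy–Schwarz inequality and (3.5),
$$|\partial_w\log u_{ja}|\le2|w|_0,\qquad|(\partial_wm_j)\cdot v|\le3|v|_0|w|_0.\tag{3.6}$$

The first inequality shows that all the $u_{ja}$ are bounded on each metric ball. Since $u_{ja}-u_{jb}=2(b-a)\cdot x$, so is $x$. Closed balls are therefore compact, and the metric is complete.

By (3.6), the vector $(\partial_w\ell_{ja}(v))_{j,a}$ has norm at most $5\sqrt N|v|_0|w|_0$. Hence
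$$|\partial_w\langle v,v'\rangle_0|\le10\sqrt N\,|v|_0|v'|_0|w|_0.$$
Koszul's formula now bounds the Christoffel map by $|\Gamma(v,w)|_0\le15\sqrt N|v|_0|w|_0$. Equivalently,
$$|\Gamma(v,w)|\le|v|\,|w|.$$
The covariant acceleration of $z+tv$ is $\Gamma(v,v)$, so $R$ is an update.

From (3.2) and (3.5),
$$|\mathscr DX\,v|\le\tfrac54\|X\|\,|v|_0\le\tfrac1{12}\|X\|\,|v|.$$
For a constant vector $v$, the covariant derivative of $\mathscr DX_j\,v$ along $w$ is
$$\sum_aX_{ja}s_{ja}\Big[u_{ja}^2\,\ell_{ja}(v)\ell_{ja}(w)-(\partial_wm_j)\cdot v\Big].$$
By the Cauchy–Schwarz inequality, the bound $\sqrt q\,u^2\le4$ and (3.6), its norm is at most $7\|X_j\|\,|v|_0|w|_0$. To obtain $\nabla\mathscr DX$ we subtract $\mathscr DX\,\Gamma(w,v)$. Therefore
$$\|\nabla\mathscr DX\|_{\rm op}\le\Big(\frac7{225N}+\frac1{12}\Big)\|X\|\le\|X\|.\qquad∎$$

The denominators in (3.3) are chosen for the next lemma. The use of a doubly logarithmic potential is borrowed from value distribution theory [6].

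**LEMMA 3.5.** *In the cusp metric, $\mathcal A_j\le225\pi N^2\max_iV_{ij}$.*

*Proof.* Let $C=C_j(X)$, a smooth quasi-projective curve. We integrate a Hermitian form over $C$ by evaluating it on $z'(\xi)$, where $\xi$ is a local holomorphic coordinate, and using Lebesgue measure in $\xi$.

By the Kac–Rice formula [1], $\pi^{-1}\int_C\omega_i$ is the expected number of zeros on $C$ of a standard Gaussian polynomial with support $A_i$. Almost surely, these are isolated zeros of the system formed by that polynomial and the components of $X$ other than $X_j$. Theorem 3.1 gives
$$\int_C\omega_i\le\pi V_{ij}.\tag{3.7}$$

Fix $a\in A_i$ and put $u=u_{ia}$. Since $u=1+\varphi_i-2a\cdot x$, on $C$ we have
$$\partial_\xi\partial_{\bar\xi}\log u=\frac{\omega_i(z')}u-|\ell_{ia}(z')|^2.\tag{3.8}$$

Each component of $C$ is a compact Riemann surface with finitely many points removed. The functions $e^{(b-a)\cdot z}$ are meromorphic on that surface, and
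$$u=1+\log\sum_{b\in A_i}|e^{(b-a)\cdot z}|^2\ge1.$$
Near a removed point $\xi=0$, therefore, $u=-c\log|\xi|^2+u_0$, with $c\ge0$ and $u_0$ smooth. The flux of the gradient of $\log u$ through $|\xi|=\varepsilon$ is $O(1/|\log\varepsilon|)$ if $c>0$, and $O(\varepsilon)$ if $c=0$. Here the constants may depend on $C$, but in both cases the flux tends to zero.

Integrate (3.8) outside small discs about the removed points, and let the discs shrink. Green's theorem, monotone convergence and (3.7) yield
$$\int_C|\ell_{ia}|^2=\int_C\frac{\omega_i}u\le\pi V_{ij}.$$
Sum over the $N$ pairs $(i,a)$ and multiply by $225N$. ∎

Theorem 3.1 and Lemma 3.4 verify the hypotheses of Proposition 3.3. Since $7200\cdot225\pi<5.1\cdot10^6$ and $V_{jj}=V$, Lemma 3.5 proves Theorem 3.2(i).

### 3.3. *The Starting Pair*

We now assume the hypotheses of Theorem 3.2(ii). As in [2], we draw the zero first and the system afterwards. As in [16], the moment map describes the law of the zero.

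Relabel so that $A_1,\dots,A_r$ are the distinct supports, with multiplicities $\nu=(\nu_1,\dots,\nu_r)$. Their polytopes are $n$-dimensional, because they are comparable and $V>0$. Let $H_l(x)$ be the matrix of $\omega_l$, that is, the covariance matrix of $a\in A_l$ under the weights $q_{la}$.

For $\lambda\in(0,\infty)^r$, put
$$\Phi=\tfrac12\sum_l\lambda_l\varphi_l,\qquad Q=\sum_l\lambda_lP_l.$$
The Hessian $\Phi''=2\sum_l\lambda_lH_l$ is positive definite. If $h_Q$ is the support function of $Q$, then
$$h_Q\le\Phi\le h_Q+\tfrac12\Big(\sum_l\lambda_l\Big)\log N.\tag{3.9}$$
Hence $\nabla\Phi$ is a diffeomorphism of $\mathbb R^n$ onto the interior of $Q$. Its inverse $b\mapsto x(b)$ carries the uniform law on $Q$ to
$$\mu_\lambda=\frac{\det\Phi''(x)}{\operatorname{vol}Q}\,dx.$$

We use the sampling theorem of Dyer, Frieze and Kannan [8]. A convex body, given by a membership oracle and by inner and outer balls, can be sampled within total variation $\eta$ of the uniform law. The time needed is polynomial in the dimension, the ratio of the radii, and $1/\eta$.

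**LEMMA 3.6.** *Let $\max_l\lambda_l=1$ and $0<\eta<1/2$. One can sample within total variation $5\eta$ of $\mu_\lambda$ in $(N\kappa/\eta)^{O(1)}$ operations.*

*Proof.* In this proof, $K$ denotes a quantity of the form $(N\kappa/\eta)^{O(1)}$, which may change from line to line.

*Normalization.* Translating a support does not change $\mu_\lambda$, and a linear change of the exponents acts on $\mu_\lambda$ by the dual change of $x$. Allowing real exponents, we may assume that each $A_l$ has mean zero and that $\sum_{a\in A_1}aa^T=I$.

Then $P_1$ lies in the unit ball and has width at least $1/N$ in every direction. By comparability, each $P_l$ lies in $B[0,2\kappa]$ and has width at least $1/(N\kappa)$. Since $A_l$ has mean zero, $P_l$ contains $B[0,1/(N^2\kappa)]$. Thus
$$B[0,1/(N^2\kappa)]\subseteq Q\subseteq B[0,2r\kappa].$$
Moving $x$ by $w$ multiplies each weight $q_{la}$ by a factor between $e^{-8\kappa|w|}$ and $e^{8\kappa|w|}$. A variance is a minimum of second moments, so
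$$e^{-8\kappa|w|}\Phi''(x)\preceq\Phi''(x+w)\preceq e^{8\kappa|w|}\Phi''(x),\qquad\Phi''\preceq8r\kappa^2I.\tag{3.10}$$

*A point of $Q$.* Round the points $\lambda_la$ to $O(\log K)$ binary digits. By the inner ball, the resulting Minkowski sum lies between $(1-1/K)Q$ and $(1+1/K)Q$. Membership in it is a rational linear program of size at most $K$. By [8], we can thus draw $b$ within total variation $\eta$ of the uniform law on $Q$ in $K$ operations. At the price of this error, we take $b$ to be exactly uniform.

*Inversion.* With probability at least $1-\eta$, the point $b$ lies in $Q'=(1-\eta/n)Q$. The point $x(b)$ minimizes $\Phi(x)-b\cdot x$. For $b\in Q'$, (3.9) gives
$$(\eta/n)\,h_Q(x(b))\le\Phi(x(b))-b\cdot x(b)\le\Phi(0)\le r\log N,$$
and so $|x(b)|\le K$. By the divergence theorem,
$$\int_{Q'}\operatorname{tr}\Phi''(x(b))^{-1}\,db=\int_{Q'}\operatorname{div}x(b)\,db\le K\operatorname{area}(\partial Q')\le K\operatorname{vol}Q.$$
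The last step uses $\operatorname{area}(\partial Q)\le nN^2\kappa\operatorname{vol}Q$, which follows from the inner ball.

By Markov's inequality, outside an event of probability $2\eta$ we have both $|x(b)|\le K$ and $\Phi''(x(b))\succeq I/K$. Let $\delta\le1/\kappa$. By (3.10) and convexity, $\Phi(x)-b\cdot x$ then exceeds its minimum by at least $\delta^2/K$ outside $B(x(b),\delta)$.

The gradient method from $0$, with step $1/(8r\kappa^2)$, has objective error at most $4r\kappa^2|x(b)|^2/T$ after $T$ steps. So a fixed number $K/\delta^2$ of steps produces $\tilde x$ with $|\tilde x-x(b)|\le\delta$.

*Smoothing.* Return $\tilde x+\varepsilon G$, where $G$ is standard normal in $\mathbb R^n$, and take $\varepsilon=\eta/(8n^{3/2}\kappa)$ and $\delta=\eta\varepsilon$. Replacing $\tilde x$ by $x(b)$ changes the conditional law of the output by at most $\delta/\varepsilon=\eta$.

By (3.10), translation by $w$ changes $\mu_\lambda$ by at most $8n\kappa|w|$ in total variation. Removing $\varepsilon G$ therefore costs at most another $\eta$. The errors add up to $5\eta$. ∎

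To pass from $\mu_\lambda$ to the law of a zero, we use Gurvits's inequality [10] for convex bodies:
$$V\ge\frac{n!}{n^n}\,\inf_{t_1,\dots,t_n>0}\frac{\operatorname{vol}(\sum_jt_jP_j)}{t_1\cdots t_n}.\tag{3.11}$$

**LEMMA 3.7.** *In an expected number $(N\kappa)^{O(r)}$ of operations, one can draw a system $g$ and a nonsingular zero $z$ of it whose joint law is within total variation $1/8$ of the law in Theorem 3.2(i).*

*Proof.* Let $\gamma_z$ be the standard Gaussian law on $\{g:g(z)=0\}$. Let $J(g,z)$ be the matrix with rows $e^{-\varphi_j/2}\,\partial g_j/\partial z$. By the Kac–Rice formula, the required law is
$$\frac1{\pi^nV}\,|\det J(g,z)|^2\,\gamma_z(dg)\,dx\,dy.\tag{3.12}$$
Under $\gamma_z$, the rows of $J$ are independent centered Gaussians with covariances $H_j(x)$.

For any independent rows $J_j$, multilinearity gives
$$\mathbb E|\det J|^2=[t_1\cdots t_n]\det\Big(\sum_jt_j\,\mathbb E\,J_j^*J_j\Big),\tag{3.13}$$
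where the brackets extract a coefficient. So, in (3.12), $y$ is uniform on $[0,2\pi)^n$ and independent of $x$. In multi-index notation, $x$ has the law
$$\mu=\frac{2^n\,\nu!}V\,[t^\nu]\det\Big(\sum_{l\le r}t_lH_l(x)\Big)\,dx.$$

*Drawing $x$.* Draw $x$ from $\mu_\lambda$ and accept it with probability
$$\frac{\lambda^\nu\,[t^\nu]\det\big(\sum_lt_lH_l(x)\big)}{\det\big(\sum_l\lambda_lH_l(x)\big)}.$$
This number lies in $[0,1]$, since all coefficients of the determinant are nonnegative. Interpolation computes it in $N^{O(r)}$ operations. For every $\lambda$, an accepted point has law $\mu$, and the probability of acceptance is
$$\alpha(\lambda)=\frac{V\lambda^\nu}{\nu!\,\operatorname{vol}(\sum_l\lambda_lP_l)}.$$
This function is homogeneous of degree zero. It equals $1$ if $r=1$.

In (3.11), let $\lambda_l$ be the sum of the $t_j$ belonging to the $l$th support. The arithmetic–geometric mean inequality gives $\prod_jt_j\le\lambda^\nu/\nu^\nu$. Hence
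$$\sup\alpha\ge\frac{n!}{\nu!}\,\frac{\nu^\nu}{n^n}\ge(n+1)^{-r}.$$
For the last inequality, note that the middle term is the largest probability in the multinomial law with $n$ trials and parameters $\nu/n$.

Choose $\lambda^*$ with $\max_l\lambda_l^*=1$ and $\alpha(\lambda^*)\ge\frac12(n+1)^{-r}$. Monotonicity of mixed volumes gives $V\le n!\,\kappa^n\operatorname{vol}P_l$ for every $l$, so $\alpha(\lambda^*)\le n!\,\kappa^n\min_l\lambda^*_l$. Therefore
$$\log\lambda_l^*\in[-U,0],\qquad U=\log\big(2\,n!\,\kappa^n(n+1)^r\big).$$

In each trial, draw the $\log\lambda_l$ independently and uniformly from $[-U,0]$, and then rescale $\lambda$ to have maximum one. With probability at least $(nU)^{-r}$, every draw is within $1/n$ of $\log\lambda_l^*$. In that case $\alpha(\lambda)\ge e^{-2}\alpha(\lambda^*)$. So a trial is accepted with probability at least
$$\alpha_0=\frac1{2e^2}\big(n(n+1)U\big)^{-r}.$$

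Now replace the exact draw from $\mu_\lambda$ by Lemma 3.6, with $5\eta=\alpha_0/32$. The acceptance probability remains at least $\alpha_0/2$. The law of the accepted point is within total variation $1/8$ of $\mu$. The expected cost is $(N\kappa)^{O(r)}$.

*Drawing $g$.* Given $z$, we draw $g_1,\dots,g_n$ successively from their exact conditional laws. The density of $g_j$, relative to the Gaussian on $\{g_j(z)=0\}$, is proportional to
$$\mathbb E_{\gamma_z}\big[\,|\det J|^2\mid g_1,\dots,g_j\big].$$
This is a positive semidefinite Hermitian form in $g_j$. Let $\nu'$ count the supports of the equations after the $j$th. By (3.13), and because each $J_i^*J_i$ has rank at most one, the form equals
$$\nu'!\;[t_0^{\,j}t^{\nu'}]\det\Big(t_0\sum_{i\le j}J_i^*J_i+\sum_{l\le r}t_lH_l\Big).$$
Interpolation and polarization give its matrix in $N^{O(r)}$ operations.

Write the form as $\sum_k|\langle g_j,b_k\rangle|^2$ by Cholesky factorization, and choose $k$ with probability proportional to $|b_k|^2$. Draw the coordinate of $g_j$ along $b_k/|b_k|$ with density $|c|^2e^{-|c|^2}/\pi$. Its phase is uniform, and its squared modulus is a sum of two independent standard exponential variables. Draw the orthogonal coordinates as standard Gaussians.

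This produces the conditional law of $g$ in (3.12), under which $\det J\ne0$ almost surely. ∎

*Proof of Theorem 3.2(ii).* In round $k=1,2,\dots$, draw a fresh pair by Lemma 3.7 and perform at most $2^k$ steps of Algorithm 1.2. Stop as soon as $t=1$ is reached. By Lemma 2.4, any output is an approximate zero of $f$.

A step costs $N^{O(1)}$ operations. To find the estimate $\tau$ of $\sigma$, start from the reciprocal Frobenius norm of $\mathscr DX^{-1}$, which lies in $[\sigma/\sqrt n,\sigma]$. Double it as long as a test of positive semidefiniteness shows that the result is at most $\sigma$.

Let $\bar S(f)\ge1$ be the expected number of steps given $f$, under the exact starting law. Monotonicity of mixed volumes gives $V_{ij}\le\kappa V$. By part (i),
$$\mathbb E\bar S(f)=O(\rho\kappa nN^4).$$

Once $2^k\ge8\bar S(f)$, Markov's inequality and Lemma 3.7 show that a round fails with probability at most $1/4$. Given $f$, the rounds are independent. So the algorithm stops almost surely, and the sum of $2^k$ over the rounds performed has conditional expectation $O(\bar S(f))$. Round $k$ has expected cost at most $2^k(N\kappa)^{O(r)}$. Averaging over $f$ completes the proof. ∎

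## 4. FINAL REMARKS

The cusp metric has injectivity radius zero already for $n=1$, since the circles $x=\text{const}$ shrink as $|x|\to\infty$. Estimates of the kind introduced in [9] are unaffected by this. Proposition 3.3 is not specific to tori: it applies to any family with an adapted metric, a constant generic number of nonsingular zeros, and curves of bounded area.

Our bounds count Newton steps and exact real operations. We make no claim about bit complexity, and we have not tried to optimize the exponents.

The question of [14] for arbitrary mixed supports is not settled here. Two obstacles remain. The ratio $\max V_{ij}/V$ is not bounded in terms of $N$, and our method of drawing the starting pair is exponential in the number of distinct supports. The second obstacle depends only on the supports, so any faster sampler for (3.12) would improve Theorem 3.2(ii) directly.
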